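# Contraction for Euler schemes of elliptic diffusions with discrete increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Majka and Monmarché proved an $L^2$-Wasserstein contraction for the Euler scheme of a diffusion whose drift is contractive at infinity, provided the diffusivity is high. We ask what happens at lower diffusivity when the Gaussian increments are replaced by coin flips. For finitely supported increments, we show that a restriction on the diffusivity is necessary for Wasserstein contraction, and we identify the threshold. Our main result is that a true contraction nevertheless holds at every diffusivity, in a negative Sobolev distance that is finite between Dirac masses. It holds in every dimension and uniformly in small step sizes, under a generic non-degeneracy condition on the drift. No regularity of the law of the increments is required, and nothing is assumed about Lyapunov exponents. In particular, the scheme has a unique invariant measure, to which it converges exponentially fast from every starting point.

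## 1. Introduction

Let $Q$ be the transition kernel of the Markov chain
$$X_{k+1}=X_k+\delta b(X_k)+\sqrt{2\delta T}\,Z_{k+1} \tag{1.1}$$
on $\mathbb R^d$, where the $Z_k$ are i.i.d., centred, with identity covariance and finite moments of all orders. As $\delta\to0$, the chain approximates the diffusion
$$d\bar X_t=b(\bar X_t)\,dt+\sqrt{2T}\,dW_t. \tag{1.2}$$
Gaussian $Z_k$ give the usual Euler scheme. Taking $Z_k$ uniform on $\{-1,1\}^d$ gives the simplified weak Euler scheme [14, §14.1].

Suppose that $b$ is contractive only at infinity. Contraction in $\mathcal W_1$ is then known for (1.2) [8] and for the Gaussian scheme [9]. It was extended in [11] to increments whose law overlaps with its translates. For $\mathcal W_2$, Monmarché [17] treated (1.2) at large $T$, and Liu, Majka and Monmarché [15] treated the Gaussian scheme at large $T$; see also [1]. These three papers use the synchronous coupling, whose exact range of validity for (1.2) was described in [18]. Recently, Lu [16] showed that gradient diffusions contract every $\mathcal W_p$ at every $T$.

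Unlike the other methods, the synchronous coupling does not need the noise to have a density. This suggests a question: *for coin-flip increments, what remains of the results of [15] when the diffusivity is not high?*

Even uniqueness of the invariant measure is unclear. From a given point the chain can reach only countably many states, so arguments based on minorisation or reflection do not apply. Contraction on average [7] requires a negative top Lyapunov exponent, whereas equations with additive noise can have a positive one [5]. For finitely many maps with a positive exponent, the study of stationary measures belongs to measure rigidity; see [3] for toral automorphisms and [4] for surface diffeomorphisms.

Our answer has two parts. For finitely supported increments, Wasserstein contraction holds only when the synchronous coupling provides it. Contraction in a weighted $H^{-s}$ distance, with $s$ slightly larger than $d/2$, holds at every diffusivity.

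The proof of the second statement uses a Lasota–Yorke inequality and a perturbation argument in the manner of Keller and Liverani [13]. Pseudodifferential estimates of averaged Sobolev norms were used for volume-preserving random maps by Bedrossian, Flynn and Punshon-Smith [2] and by DeWitt and Dolgopyat [6]. They work with small $s$, which does not control Dirac masses. The idea that averaging distinct images of a measure lowers a Hilbertian energy appears in [10]. The new point here is to cross the exponent $s=d/2$. At this exponent, the relevant symbol is the Jacobian of a map of the sphere, so its mean stays bounded in time, however chaotic the flow is. Confinement then gives a strict gain, because a fixed point rarely lies in the image of a fixed ball.

**Example 1.1.** Take $b=-\nabla U$ with the double-well potential
$$U(x)=\tfrac12x_1^2+\tfrac32(x_2^2+\dots+x_d^2)+2e^{-|x|^2/2},$$
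and take coin-flip increments. Fix a small $T$. The diffusion satisfies a $\mathcal W_2$ contraction by [16]. We show that, for every small $\delta$, the $\mathcal W_2$-Lipschitz constant of $Q^n$ grows exponentially in $n\delta$. Nevertheless, $\delta_xQ^n$ converges exponentially fast in $\mathcal W_2$ to a limit independent of $x$.

Section 2 states the results. The Sobolev contraction is proved in Section 3, using an estimate on the diffusion from Section 4. Section 5 treats Wasserstein contraction, and Section 6 gives an application to ergodic averages.

## 2. Main results

We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\langle D\rangle=(1-\Delta)^{1/2}$. The norm of $H^\sigma(\mathbb R^d)$ is $\|u\|_\sigma=\|\langle D\rangle^\sigma u\|_{L^2}$. Matrices carry the operator norm, and the unit sphere $\mathbb S$ carries its uniform probability measure.

Let $\Phi_n$ be the random map $X_0\mapsto X_n$, and let $J_n=\nabla\Phi_n$. Let $\bar J_t$ be the Jacobian matrix of $\bar X_0\mapsto\bar X_t$, and let $P_t$ be the semigroup of (1.2). Constants may depend on $b$, $T$, the law of $Z_1$ and the Wasserstein exponent $p$, but not on $\delta$ or $n$.

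**Assumption 1.** The drift $b$ is smooth, and its derivatives of every order $k\ge1$ are bounded. We set $L=\sup|\nabla b|$.

**Assumption 2.** There exist $R,c>0$ such that $(x-y)\cdot(b(x)-b(y))\le-c|x-y|^2$ whenever $\max(|x|,|y|)\ge R$.

Apart from smoothness, these are the hypotheses of [15].

### 2.1. Sobolev contraction at every diffusivity

**Assumption 3.** For every $x\in\mathbb R^d$ and all orthogonal $\xi,v\in\mathbb S$, there is a multi-index $\beta\neq0$ such that $\xi\cdot\partial^\beta\nabla b(x)v\neq0$.

This assumption is void for $d=1$. For analytic $b$, it says that no off-diagonal entry of $\nabla b$, in any orthonormal basis, is constant. Its failure at $(x,\xi,v)$ imposes infinitely many independent conditions on the Taylor series of $b$, so it is generic by Thom's transversality theorem. It holds in Example 1.1, where $\xi\cdot\nabla b(x)v$ equals a constant minus $2(\xi\cdot x)(v\cdot x)e^{-|x|^2/2}$.

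The main theorem uses Assumption 3 only through the following estimate.

**Proposition 2.1.** *Under Assumptions 1–3, there exist $r,C_0\ge1$ such that, for all $t\in\mathbb N$, $x\in\mathbb R^d$ and $\xi\in\mathbb S$,*
$$\psi_t(x,\xi):=\mathbb E\left[\frac{|\bar J_t(x)^{-\top}\xi|^{-d}}{\det\bar J_t(x)}\right]\le C_0\langle x\rangle^{2r}.$$

For $s>d/2$ and $q\ge d+1$, set
$$\|f\|=\|\langle\cdot\rangle^{-q}f\|_s,\qquad \mathcal D(\mu,\nu)=\sup_{\|f\|\le1}|\mu f-\nu f|.$$
By the Sobolev embedding, the functions with $\|f\|\le1$ are locally equicontinuous and satisfy $|f(x)|\le C\langle x\rangle^q$. Thus $\mathcal D$ is a distance on probability measures with a finite $q$-th moment.

**Theorem 2.2.** *Suppose Assumptions 1–3 hold, and let $T>0$. There exist $s\in(d/2,(d+1)/2]$, $q\ge d+1$ and $M,h,\delta_0>0$ such that, for all $\delta\le\delta_0$, all $n\ge0$ and all $\mu,\nu$ with a finite $q$-th moment,*
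$$\mathcal D(\mu Q^n,\nu Q^n)\le Me^{-hn\delta}\,\mathcal D(\mu,\nu).$$

**Corollary 2.3.** *In the setting of Theorem 2.2, $Q$ has a unique invariant probability measure $\pi_\delta$. For every $p\in[1,\infty)$, there exist $M_p,h_p>0$ such that*
$$\mathcal W_p(\delta_xQ^n,\pi_\delta)\le M_p\langle x\rangle^qe^{-h_pn\delta}\qquad\text{for all }x\in\mathbb R^d,\ n\ge0,\ \delta\le\delta_0.$$

The bound $\delta_0$ must depend on $T$. In Example 1.1 with $d=1$, we have $b(1/2)>0$. If $2T/b(1/2)^2\le\delta<1/L$, then both $[1/2,\infty)$ and $(-\infty,-1/2]$ are absorbing.

### 2.2. The threshold for Wasserstein contraction

For $p\in[1,\infty)$, let $\beta_p(n)$ be the Lipschitz constant of $\mu\mapsto\mu Q^n$ in $\mathcal W_p$. Following [18], define
$$\kappa_p(n)=\sup_{x,\,v\in\mathbb S}\big(\mathbb E|J_n(x)v|^p\big)^{1/p},\qquad \Lambda_p=\lim_{t\to\infty}\frac1{pt}\log\sup_{x,\,v\in\mathbb S}\mathbb E|\bar J_t(x)v|^p.$$
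The limit exists by submultiplicativity.

**Theorem 2.4.** *Suppose Assumptions 1 and 2 hold.*

1. *We have $\beta_p(n)\le\kappa_p(n)$, with equality if $Z_1$ has finite support.*
2. *If $\Lambda_p<0$, there exist $M,h>0$ such that $\beta_p(n)\le Me^{-hn\delta}$ for all $n$ and all small $\delta$.*
3. *If $\Lambda_p>0$, Assumption 3 holds and $Z_1$ has finite support, there exist $M,h>0$ such that $\beta_p(n)\ge M^{-1}e^{hn\delta}$ for all $n$ and all small $\delta$.*

By [17], $\Lambda_p<0$ for large $T$. The opposite case occurs at low diffusivity.

**Corollary 2.5.** *Suppose Assumptions 1–3 hold and $Z_1$ has finite support. Let $b=-\nabla U$, where $U$ has a non-degenerate critical point of index one. For every $p>1$ and all sufficiently small $T$, the conclusion of Theorem 2.4(3) holds.*

**Remark 2.6.** Unlike those of [15], our constants are not explicit, and we claim no uniformity in the dimension. We do not decide the critical case $\Lambda_p=0$ in Theorem 2.4, nor whether Corollary 2.3 holds without Assumption 3.

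## 3. Proofs of Theorem 2.2 and Corollary 2.3

We take $\delta\le\min(1,c/(2L^2))$. Since $c\le L$, we have $\delta L\le1/2$, so $\phi=\mathrm{id}+\delta b$ is an orientation-preserving diffeomorphism.

**Lemma 3.1.** *Under Assumptions 1 and 2, the following hold.*

1. *We have $|J_n|,|J_n^{-1}|\le e^{2Ln\delta}$. For each $k\ge1$, the derivatives of order $k$ of $\Phi_n$ and $\Phi_n^{-1}$ are bounded by $A_ke^{A_kn\delta}$, with $A_k$ deterministic.*
2. *There are random variables $\Theta_n\ge1$, each of whose moments is bounded uniformly in $n$ and $\delta$, such that $\langle\Phi_n(x)\rangle\le e^{-cn\delta/2}\langle x\rangle+\Theta_n$ for all $x$.*
3. *If $\delta\to0$, $n\delta\to t$ and $x_\delta\to x$, then $(\Phi_n(x_\delta),J_n(x_\delta))$ converges in law to $(\bar X_t,\bar J_t)$ started from $x$.*
4. *For every $\varepsilon>0$, we have $\sup_y\mathbb E\langle\Phi_n^{-1}(y)\rangle^{-1}\le\varepsilon$ whenever $n\delta$ is large enough and $\delta$ is small enough.*

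*Proof.* (1) The first derivatives of $\phi$ and $\phi^{-1}$ are bounded by $e^{2L\delta}$, and the higher ones are $O(\delta)$. Apply the chain rule and Gronwall's lemma, by induction on $k$.

(2) If $|x-y|\ge2R$, Assumption 2 gives $|\phi(x)-\phi(y)|^2\le(1-c\delta)|x-y|^2$. Otherwise $|\phi(x)-\phi(y)|\le3R$. Hence
$$|\Phi_n(x)-\Phi_n(0)|\le\max(e^{-cn\delta/2}|x|,\,3R),$$
and we take $\Theta_n=|\Phi_n(0)|+3R+1$. For the moments, we have $|\phi(x)|^2\le(1-c\delta/2)|x|^2+C\delta$. Since $Z_1$ is centred, we also have, for integers $j\ge1$,
$$\mathbb E|y+\sqrt{2\delta T}Z_1|^{2j}\le|y|^{2j}+C_j\delta\langle y\rangle^{2j-2}.$$
By Young's inequality, $Q|\cdot|^{2j}\le(1-c\delta/4)|\cdot|^{2j}+C_j'\delta$, which gives the uniform bounds.

(3) By Donsker's theorem and Skorokhod's representation, we may assume that the rescaled sums of the $Z_k$ converge locally uniformly to $W$. The noise is additive, so Gronwall's lemma gives convergence of the paths, and then of the Jacobians.

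(4) For fixed $n$, the point $\Phi_n^{-1}(y)$ has the law of $Y_n$, where $Y$ is the Markov chain defined by $Y_0=y$ and
$$Y_{k+1}+\delta b(Y_{k+1})=Y_k-\sqrt{2\delta T}Z_{k+1}.$$
Put $K=3/\varepsilon$. By (2), $\langle\Phi_k^{-1}(y)\rangle\le K$ implies $|y|\le K+\Theta_k$. So there is $K'$ such that $\mathbb P_y(\langle Y_k\rangle\le K)\le\varepsilon/3$ for all $k$ and all $|y|\ge K'$.

If $Y$ stays in the ball of radius $K'$ during a block of $\lceil1/\delta\rceil$ steps, the total noise in that block has norm at most $2K'+2\sup_{|x|\le K'}|b(x)|$. By the central limit theorem, the probability of this bound is bounded away from $1$ for small $\delta$. The noises in disjoint blocks are independent. Thus, for large $n\delta$, the chain leaves the ball by time $n$ with probability at least $1-\varepsilon/3$. The strong Markov property gives $\mathbb P_y(\langle Y_n\rangle\le K)\le2\varepsilon/3$ for all $y$, and (4) follows. ∎

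We use three standard facts about pseudodifferential operators [12, Theorems 18.1.8, 18.1.13, 18.1.14 and 18.1.17]. Here $S^k$ is the usual class $S^k_{1,0}$. An operator in $\mathrm{Op}\,S^k$ has *principal symbol* $a$ if it differs from $\mathrm{Op}(a)$ by an element of $\mathrm{Op}\,S^{k-1}$.

* **(P1)** Principal symbols multiply under composition. Moreover, $\|[\langle D\rangle^s,\rho]u\|_0\le C\|\rho\|_{C^N}\|u\|_{s-1}$ for smooth $\rho$ and some $N=N(d,s)$.
* **(P2)** Let $\Phi$ be a smooth diffeomorphism, $Vu=u\circ\Phi$ and $\theta\in C_c^\infty$. Then $\theta V\langle D\rangle^kV^{-1}\theta$ has principal symbol $\theta(x)^2\langle\nabla\Phi(x)^{-\top}\xi\rangle^k$.
* **(P3)** If $\mathcal A\in\mathrm{Op}\,S^{2\sigma}$ has a real principal symbol bounded above by $\lambda\langle\xi\rangle^{2\sigma}$ for $|\xi|\ge\xi_0$, then $\operatorname{Re}(\mathcal Ag,g)_{L^2}\le\lambda\|g\|_\sigma^2+C\|g\|_{\sigma-1/2}^2$. This is the sharp Gårding inequality.

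The constants and remainders are uniform when the symbols, and the derivatives of $\Phi$ and $\Phi^{-1}$, range over bounded sets. In (P2), the value $\Phi(0)$ plays no role, since $\langle D\rangle$ commutes with translations.

**Proposition 3.2.** *Under Assumptions 1–3, there exist $s\in(d/2,(d+1)/2]$, $q\ge d+1$, $t\in\mathbb N$ and $B,C_1>0$ such that, for all small $\delta$ and $m=\lfloor t/\delta\rfloor$,*
$$\|Q^mf\|\le\tfrac12\|f\|+C_1\sup_{|x|\le2B}|Q^mf(x)|.$$

*Proof.* In terms of $u=\langle\cdot\rangle^{-q}f$, the operator $Q^n$ becomes $\mathcal Q_nu=\mathbb E[a_n\,(u\circ\Phi_n)]$, where
$$a_n(x)=\frac{\langle\Phi_n(x)\rangle^q}{\langle x\rangle^q}\le2^q\left(e^{-cqn\delta/2}+\frac{\Theta_n^q}{\langle x\rangle^q}\right). \tag{3.1}$$
All derivatives of positive order of $\log\langle\cdot\rangle$ are bounded. By Lemma 3.1(1), the derivatives of $a_n$ up to order $d+1$ are therefore bounded by $C_qe^{A'n\delta}a_n$, with $A'$ independent of $q$. Consequently there is $A>0$, independent of $q$, such that for smooth $\theta$ and $0\le\sigma\le d+1$,
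$$\|\theta\mathcal Q_nu\|_\sigma\le C_q\|\theta\|_{C^{d+1}}e^{An\delta}\,\mathbb E\Big[\sup_{\operatorname{supp}\theta}a_n\Big]\,\|u\|_\sigma. \tag{3.2}$$
For $\sigma=0$ and $\sigma=d+1$, this follows from the chain rule and a change of variables. The other values follow by interpolation.

Fix $q\ge\max(d,r)+1$ with $cq>2A+6dL$. We drop the index $m$ from $\Phi,J,a,\Theta,\mathcal Q$, and note that $t-1\le m\delta\le t$.

*Step 1: choice of $t$ and $B$.* Define
$$\chi(x)=\big(\langle x\rangle^{-2r}+e^{-6dLt}\big)^{-1/2},\qquad \rho=(\chi a)\circ\Phi^{-1}.$$
Since $\chi(x)\le\min(\langle x\rangle^r,e^{3dLt})$ and $q\ge r+1$, (3.1) gives
$$\rho(y)\le2^q\Big(e^{3dLt-cq(t-1)/2}+\Theta^q\langle\Phi^{-1}(y)\rangle^{-1}\Big).$$
By Cauchy–Schwarz and Lemma 3.1(2) and (4), for all large $t$ and small $\delta$,
$$\sup_y\big(\mathbb E\rho(y)^2\big)^{1/2}\le\varepsilon_0:=\frac1{50\sqrt{C_0}}. \tag{3.3}$$

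Let $\zeta=\zeta_1(\cdot/B)$ with $B\ge1$. Here $\zeta_1$ is smooth, takes values in $[0,1]$, equals $1$ on the unit ball and vanishes outside the ball of radius $2$. By (3.1) and (3.2), the norm of $(1-\zeta)\mathcal Q$ on $H^\sigma$ is at most
$$Ce^{At}\big(e^{-cq(t-1)/2}+B^{-q}\big),$$
with $C$ independent of $t$ and $B$. We fix $t$, and then $B$, so large that (3.3) holds and
$$\|(1-\zeta)\mathcal Qu\|_\sigma\le\tfrac18\|u\|_\sigma\qquad(0\le\sigma\le d+1). \tag{3.4}$$
From now on, $C$ may depend on $t$ and $B$.

*Step 2: choice of $s$.* Take $s\in(d/2,(d+1)/2]$ with $e^{2(2s-d)Lt}\le2$. We claim that, for small $\delta$,
$$\mathbb E\left[\frac{|J(x)^{-\top}\xi|^{-2s}}{\det J(x)}\right]\le8C_0\chi(x)^2\qquad(x\in\mathbb R^d,\ \xi\in\mathbb S). \tag{3.5}$$
The left side is always at most $e^{6dLt}$. This is at most $2\chi(x)^2$ when $\langle x\rangle^{2r}\ge e^{6dLt}$.

The remaining points $x$ form a bounded set, on which $\langle x\rangle^{2r}\le2\chi(x)^2$. Replacing the exponent $2s$ by $d$ costs a factor of at most $2$. By Lemma 3.1(1) and (3), the resulting expectation converges to $\psi_t(x,\xi)$ uniformly on this set. By Proposition 2.1, it is at most $2C_0\langle x\rangle^{2r}$ for small $\delta$. This proves (3.5).

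*Step 3: high frequencies.* Let $Vu=u\circ\Phi$. Its $L^2$-adjoint is $V^*g=V^{-1}(g/\det J)$. Put $\theta=\zeta/\chi$. By the definition of $\rho$, we have $\zeta\mathcal Qu=\mathbb E[\theta V(\rho u)]$. Hence, for Schwartz functions $g$ and $u$,
$$|(g,\zeta\mathcal Qu)_{L^2}|\le\big(\mathbb E\|V^*(\theta g)\|_{-s}^2\big)^{1/2}\big(\mathbb E\|\rho u\|_s^2\big)^{1/2}. \tag{3.6}$$

The first expectation equals $(\mathcal Ag,g)_{L^2}$, where $\mathcal A=\mathbb E[\theta V\langle D\rangle^{-2s}V^*\theta]$. By (P1), (P2) and Lemma 3.1(1), the operators being averaged lie in a bounded subset of $\mathrm{Op}\,S^{-2s}$, and $\mathcal A$ has principal symbol
$$\frac{\zeta(x)^2}{\chi(x)^2}\,\mathbb E\left[\frac{\langle J(x)^{-\top}\xi\rangle^{-2s}}{\det J(x)}\right].$$
By (3.5), this is at most $8C_0|\xi|^{-2s}$, hence at most $9C_0\langle\xi\rangle^{-2s}$ for $|\xi|\ge\xi_0(d)$. Thus (P3) gives
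$$\big(\mathbb E\|V^*(\theta g)\|_{-s}^2\big)^{1/2}\le3\sqrt{C_0}\,\|g\|_{-s}+C\|g\|_{-s-1/2}.$$

For the second expectation, Lemma 3.1(1) and (3.1) give $\|\rho\|_{C^N}\le C\Theta^q$. By (P1),
$$\|\rho u\|_s\le\|\rho\langle D\rangle^su\|_0+C\Theta^q\|u\|_{s-1}.$$
Fubini's theorem and (3.3) now yield
$$\big(\mathbb E\|\rho u\|_s^2\big)^{1/2}\le\varepsilon_0\|u\|_s+C\|u\|_{s-1}.$$

The resulting bound in (3.6) extends by density to $g\in H^{-s}$ and $u\in H^s$. Let $\Pi_K$ be the Fourier projection onto $\{\langle\xi\rangle\le K\}$, and let $\Pi_K^\perp=I-\Pi_K$. Since $3\sqrt{C_0}\,\varepsilon_0<1/8$, there is $K$, independent of $\delta$, such that
$$\|\Pi_{K'}^\perp\zeta\mathcal Q\Pi_K^\perp u\|_s\le\tfrac18\|u\|_s\qquad\text{for all }K'\ge K. \tag{3.7}$$

*Step 4: the remaining frequencies.* Since $s+1\le d+1$, (3.2) gives
$$\|\Pi_{K'}^\perp\zeta\mathcal Q\Pi_Ku\|_s\le\frac1{K'}\|\zeta\mathcal Q\Pi_Ku\|_{s+1}\le\frac{CK}{K'}\|u\|_s\le\tfrac18\|u\|_s$$
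for $K'$ large. Finally,
$$\|\Pi_{K'}\zeta\mathcal Qu\|_s\le(K')^s\|\zeta\mathcal Qu\|_0\le C_1\sup_{|x|\le2B}|Q^mf(x)|.$$
Adding these two bounds to (3.4) and (3.7) completes the proof. ∎

*Proof of Theorem 2.2.* By [8], the diffusion has an invariant law $\pi$, and $\delta_xP_\tau\to\pi$ in $\mathcal W_1$ as $\tau\to\infty$, locally uniformly in $x$. The moment bounds of Lemma 3.1(2) pass to the diffusion by Lemma 3.1(3). The unit ball of $\|\cdot\|$ is locally equicontinuous and has uniform polynomial growth. Therefore
$$e_i:=\sup_{\|f\|\le1}\ \sup_{|x|\le2B}|P_{it}f(x)-\pi f|\longrightarrow0\qquad(i\to\infty).$$
For the same reasons, for fixed $i$, we have $Q^{im}f(x)-P_{it}f(x)\to0$ as $\delta\to0$, uniformly over these $f$ and $x$.

Let $\|f\|\le1$ and $\pi f=0$. Iterating Proposition 3.2 gives, for fixed $j$,
$$\|Q^{jm}f\|\le2^{-j}+C_1\sum_{i=1}^j2^{i-j}e_i+o(1)\qquad(\delta\to0). \tag{3.8}$$
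Constant functions have finite norm, so $[f]:=\|f-\pi f\|$ satisfies $[f]\le C_2\|f\|$. Choose $j$, and then $\delta_0$, so that the right side of (3.8) is at most $1/(2C_2)$. For every $f$,
$$[Q^{jm}f]\le C_2\|Q^{jm}(f-\pi f)\|\le\tfrac12[f].$$
By (3.2), $[Q^nf]\le C[f]$ for $n\le jm$. Hence $[Q^nf]\le Me^{-hn\delta}\|f\|$ for all $n$, with $h=(\log2)/(jt)$. Since $\mu-\nu$ vanishes on constants,
$$|(\mu-\nu)Q^nf|\le\mathcal D(\mu,\nu)\,[Q^nf],$$
which proves the theorem. ∎

*Proof of Corollary 2.3.* The chain is Feller, and its laws are tight by Lemma 3.1(2), so an invariant law exists. Letting $n\to\infty$ in Lemma 3.1(2) shows that each moment of any invariant law is bounded, uniformly in $\delta$. Theorem 2.2 therefore gives uniqueness. We also have $\mathcal D(\delta_x,\pi_\delta)\le C\langle x\rangle^q$.

Let $f$ be $1$-Lipschitz with $f(0)=0$, and let $f_\eta$ be its mollification at scale $\eta\le1$. Then $|f-f_\eta|\le\eta$. Since $s\le d$ and $q\ge d+1$, we have $\|f_\eta\|\le C\eta^{-d}$. By Kantorovich duality,
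$$\mathcal W_1(\delta_xQ^n,\pi_\delta)\le2\eta+C\eta^{-d}\langle x\rangle^qe^{-hn\delta}.$$
Taking $\eta=e^{-hn\delta/(d+1)}$ proves the case $p=1$. For $p>1$, apply
$$\mathbb E|X-Y|^p\le(\mathbb E|X-Y|)^{1/2}(\mathbb E|X-Y|^{2p-1})^{1/2}$$
to a $\mathcal W_1$-optimal coupling, and use the moment bounds. ∎

## 4. Proof of Proposition 2.1

Let $\xi_t=\bar J_t^{-\top}\xi/|\bar J_t^{-\top}\xi|$. The pair $(\bar X_t,\xi_t)$ is a diffusion on $\mathbb R^d\times\mathbb S$. Its noise vector fields are multiples of the $\partial_{x_i}$, and its drift is
$$\big(b(x),\,-(I-\xi\xi^\top)\nabla b(x)^\top\xi\big).$$
Iterated brackets of this drift with the $\partial_{x_i}$ have spherical components $-(I-\xi\xi^\top)\partial^\beta\nabla b(x)^\top\xi$, with $\beta\ne0$. By Assumption 3, these vectors span $\xi^\perp$. The parabolic Hörmander condition therefore holds everywhere. It follows that, at each positive time, the process has a transition density that is jointly continuous in the initial and final points [19].

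Assumption 3 is symmetric in the roles of $\xi$ and $v$. So the same conclusion holds for $(\bar X_t,v_t)$, where $v_t=\bar J_tv/|\bar J_tv|$. We use this in Section 5.

For an invertible matrix $G$, computing the volume of $\{z:|Gz|\le1\}$ in polar coordinates gives $\int_{\mathbb S}|G\xi|^{-d}d\xi=|\det G|^{-1}$. Taking $G=\bar J_t^{-\top}$, we obtain
$$\int_{\mathbb S}\psi_t(x,\xi)\,d\xi=1\qquad\text{for all }t\text{ and }x. \tag{4.1}$$
The quantity averaged in $\psi_t$ is multiplicative along the flow, and is at most $e^{2dL}$ at time $1$. By the Markov property,
$$\psi_{t+1}(x,\xi)\le e^{2dL}\,\mathbb E\,\psi_t(\bar X_1,\xi_1). \tag{4.2}$$

Choose $r\ge1$ with $e^{2dL-cr}\le1/4$. Lemma 3.1 gives $\mathbb E_x\langle\bar X_1\rangle^{2r}\le(e^{-c/2}\langle x\rangle+C)^{2r}$. Hence there is $K$ such that
$$e^{2dL}\,\mathbb E_x\langle\bar X_1\rangle^{2r}\le\tfrac12\langle x\rangle^{2r}\qquad(|x|\ge K).$$
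Next, choose $K'$ such that
$$e^{2dL}\,\mathbb E_x\big[\langle\bar X_1\rangle^{2r}\mathbf 1_{|\bar X_1|>K'}\big]\le\tfrac12\qquad(|x|\le K).$$

When $|x|\le K$, the density of $(\bar X_1,\xi_1)$ is uniformly bounded on $\{|y|\le K'\}\times\mathbb S$. By (4.1), this set contributes at most a constant $C$, independent of $t$, to the right side of (4.2). Therefore $N_t=\sup_{x,\xi}\psi_t(x,\xi)\langle x\rangle^{-2r}$ satisfies
$$N_{t+1}\le\tfrac12N_t+C.$$
Since $N_0=1$, the proposition follows. ∎

## 5. Proofs of Theorem 2.4 and Corollary 2.5

*Proof of Theorem 2.4.* (1) Integrating $J_n$ along a segment and applying Minkowski's inequality gives
$$\big(\mathbb E|\Phi_n(x)-\Phi_n(y)|^p\big)^{1/p}\le\kappa_p(n)|x-y|.$$
Thus $\beta_p(n)\le\kappa_p(n)$.

If $Z_1$ has finite support, then the support $\Sigma$ of $\delta_xQ^n$ is finite. For $y$ close enough to $x$, the point of $\Sigma$ nearest to $\Phi_n(y)$ is $\Phi_n(x)$, for every realisation of the noise. Any coupling of $\delta_xQ^n$ and $\delta_yQ^n$ therefore costs at least
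$$\mathbb E\operatorname{dist}(\Phi_n(y),\Sigma)^p=\mathbb E|\Phi_n(y)-\Phi_n(x)|^p.$$
Taking $y=x+\eta v$ and letting $\eta\to0$ gives $\beta_p(n)\ge\kappa_p(n)$.

(2) Fix $t$ and let $m=\lfloor t/\delta\rfloor$. For $k\le m$,
$$|\Phi_k(x)|\ge e^{-2Lt}|x|-\max_{l\le m}|\Phi_l(0)|.$$
The maximum is tight uniformly in $\delta$, by Doob's and Gronwall's inequalities. If the chain stays outside the ball of radius $R$, then $|J_m|\le e^{-cm\delta/2}$. Consequently,
$$\mathbb E|J_m(x)v|^p\le e^{-pcm\delta/2}+o(1)\qquad(|x|\to\infty), \tag{5.1}$$
uniformly in $\delta$ and $v\in\mathbb S$. The same bound holds for the diffusion.

If $\Lambda_p<0$, choose $t$ such that $\sup_{x,v}\mathbb E|\bar J_t(x)v|^p\le1/4$ and $e^{-pc(t-1)/2}\le1/4$. Use (5.1) for large $|x|$ and Lemma 3.1(3) for the other points. This gives $\kappa_p(m)^p\le1/2$ for small $\delta$. Submultiplicativity of $\kappa_p$ and Lemma 3.1(1) prove (2).

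(3) On bounded continuous functions on $\mathbb R^d\times\mathbb S$, define the positive semigroup
$$\mathcal S_tg(x,v)=\mathbb E\big[|\bar J_t(x)v|^p\,g(\bar X_t,v_t)\big].$$
The spectral radius of $\mathcal S_1$ is $\lambda=e^{p\Lambda_p}>1$. We first construct a positive eigenfunction.

The operator $\mathcal S_1$ maps bounded families to locally equicontinuous ones. Indeed, $\mathcal S_1=\mathcal S_\eta\mathcal S_{1-\eta}$, and $\mathcal S_\eta$ differs in norm by $O(\eta)$ from the Markov kernel of $(\bar X_\eta,v_\eta)$. That kernel is continuous in total variation, by Section 4 and Scheffé's lemma.

For $z>\lambda$, let $\varphi_z=\gamma_z\sum_{n\ge0}z^{-n}\mathcal S_n1$, with $\gamma_z>0$ chosen so that $\sup\varphi_z=1$. Then
$$\mathcal S_1\varphi_z=z(\varphi_z-\gamma_z)\le z(1-\gamma_z)\varphi_z.$$
Since $\inf\varphi_z>0$, this forces $\lambda\le z(1-\gamma_z)$. Thus $\gamma_z\to0$ as $z\downarrow\lambda$. Along a subsequence, $\varphi_z$ converges locally uniformly to some $\varphi\ge0$ with $\mathcal S_1\varphi=\lambda\varphi$.

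By (5.1), $\mathcal S_11\le1$ outside a compact set $\mathcal K$. There $\varphi_z\le\lambda^{-1}+\gamma_z<1$ for $z$ near $\lambda$, so $\max_{\mathcal K}\varphi=1$. The bounds $\varphi\le\lambda^{-n}\mathcal S_n1$ and (5.1) show that $\varphi$ vanishes at infinity.

Each $\varphi_z(y,\cdot)^{1/p}$ is the restriction of a norm to $\mathbb S$, so $\varphi(y,\cdot)^{1/p}$ is the restriction of a seminorm. For $y$ in a non-empty open set, this seminorm is non-zero, hence positive almost everywhere on $\mathbb S$. The law of $\bar X_1$ charges that open set, and $(\bar X_1,v_1)$ has a density. Therefore $\varphi=\lambda^{-1}\mathcal S_1\varphi>0$ everywhere.

Fix $\lambda'\in(1,\lambda)$ and set $g=(\varphi-\eta)_+$ with $0<\eta<1$. On the compact set $\{\varphi\ge\eta\}$,
$$\mathcal S_1g-\lambda'g\ge(\lambda-\lambda')\varphi+\eta(\lambda'-\mathcal S_11).$$
The right side is positive outside $\mathcal K$, and also on $\mathcal K$ if $\eta$ is small. By Lemma 3.1(3), for small $\delta$ and $m=\lfloor1/\delta\rfloor$, we obtain
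$$\mathbb E\Big[|J_mv|^p\,g\Big(\Phi_m(x),\frac{J_mv}{|J_mv|}\Big)\Big]\ge\lambda'g(x,v)$$
on $\{\varphi\ge\eta\}$. Elsewhere this inequality is trivial. Iteration gives $\kappa_p(jm)^p\ge(\lambda')^j$. Part (1) and the bound on $J_n^{-1}$ in Lemma 3.1(1) complete the proof. ∎

*Proof of Corollary 2.5.* Place the critical point at the origin. Choose orthonormal coordinates in which $\nabla b(0)=\operatorname{diag}(\mu_1,\dots,\mu_d)$, with $\mu_1>0$ and all other $\mu_i<0$.

Fix $\eta>0$. While the path stays in a sufficiently small ball $O$ around the origin, the linearised flow preserves the cone $\{v_1^2\ge v_2^2+\dots+v_d^2\}$. Inside this cone, it expands $|v_1|$ at rate at least $\mu_1-\eta$.

The probability of staying in $O$ until time $t$, maximised over the starting point, is at least $e^{-E_Tt}$. Here $E_T$ is the principal Dirichlet eigenvalue of the generator in $O$. Conjugating the generator by $e^{-U/(2T)}$ gives
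$$E_T=\inf_{\substack{u\in C_c^\infty(O)\\ \|u\|_0=1}}\int T|\nabla u|^2+\Big(\frac{|b|^2}{4T}+\frac{\operatorname{div}b}2\Big)u^2.$$
Testing with a normalised cut-off of $\exp(-\sum_i|\mu_i|x_i^2/(4T))$ yields
$$\limsup_{T\to0}E_T\le\tfrac12\sum_i(|\mu_i|+\mu_i)=\mu_1.$$
Since $p\Lambda_p\ge p(\mu_1-\eta)-E_T$ and $\eta$ is arbitrary, $\liminf_{T\to0}\Lambda_p\ge(1-1/p)\mu_1>0$. Apply Theorem 2.4(3). ∎

## 6. Confidence intervals

Corollary 2.3 gives error bounds for Monte Carlo averages in terms of the simulated time $n\delta$.

**Proposition 6.1.** *In the setting of Theorem 2.2, for every $1$-Lipschitz $f$ and every $u>0$,*
$$\mathbb P_x\left(\Big|\frac1n\sum_{k=0}^{n-1}f(X_k)-\pi_\delta f\Big|\ge u\right)\le\frac{C\langle x\rangle^{q+1}}{n\delta u^2}.$$
*Moreover, $\mathcal W_1(\pi_\delta,\pi)\to0$ as $\delta\to0$.*

*Proof.* Put $g=f-\pi_\delta f$. Then $|g(x)|\le C\langle x\rangle$, and Corollary 2.3 gives $|Q^lg(x)|\le M_1\langle x\rangle^qe^{-h_1l\delta}$. By the Markov property and Lemma 3.1(2),
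$$|\mathbb E_x[g(X_k)g(X_{k+l})]|\le C\langle x\rangle^{q+1}e^{-h_1l\delta}.$$
Summing over $k$ and $l$ and applying Chebyshev's inequality proves the first claim.

For the second, take $n=\lfloor\tau/\delta\rfloor$. By Lemma 3.1, $Q^n(0,\cdot)\to P_\tau(0,\cdot)$ in $\mathcal W_1$ as $\delta\to0$. Hence
$$\limsup_{\delta\to0}\mathcal W_1(\pi_\delta,\pi)\le M_1e^{-h_1\tau}+\mathcal W_1(P_\tau(0,\cdot),\pi),$$
and we let $\tau\to\infty$. ∎
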